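# A volume law for local structure processing networks on Euclidean lattices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recursive self-organizing map reads a tree from the leaves to the root. It recognizes a set of trees if each of them gets its own winner. Hammer, Micheli, and Sperduti proved that maps with fixed precision and local connections in a $d$-dimensional grid cannot recognize all binary trees of large height, and they concluded that processing must be global. We determine how much precision local maps need for binary trees with binary labels.

Let $d\ge2$, and let $K$ be the least number such that every tree of a finite data set has at most $Kr^d$ nodes in its top $r$ levels, for all $r$. We show that $O(\log 2K)$ bits per neuron suffice, using nearest neighbor connections only. This is optimal up to a constant factor for every data set which is closed under truncation and relabeling.

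We then show that dimension two is critical for typical trees. To recognize 99% of the trees with $n$ nodes, the optimal number of bits is $\Theta(\log n)$ for $d=1$, $\Theta(\log\log\log n)$ for $d=2$, and $\Theta(1)$ for $d\ge3$. Constants depend on the dimension and on the range of the connections. The results concern the existence of networks, not their training.

## 1 Introduction

Self-organizing maps arrange neurons on a lattice and represent a data point by the position of a winner. Recursive variants apply this principle to sequences and trees by feeding back the response of the map to the substructures. The models differ in how much of this response a neuron may see. In the temporal Kohonen map it sees only its own activation [5]. In the recursive SOM it sees the whole map [17], and in the SOM for structured data it sees the position of the global winner [6]. The natural intermediate choice is that a neuron sees its neighbors in the lattice.

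Hammer, Micheli, and Sperduti [7] placed these models in one framework and asked how local the processing can be. They showed that few inputs per neuron suffice if the connections are tailored to the data [7, Theorem 7.2]. On a rectangular grid, with fixed dimension, range, and precision, they showed that the set of all trees up to a large height cannot be recognized [7, Theorem 7.4]. From this they derived globality as a design criterion. Later work compared the capacity of different context models [8] and analyzed the dynamics of the recursive SOM [15]. To our knowledge, it has remained open which trees a local map on a grid can recognize.

The negative result uses complete binary trees, whose size is exponential in their height. A ball in the grid has only polynomial volume. We will show that for $d\ge2$ an excess of volume is the only obstruction. If the top $r$ levels of each tree contain at most $Kr^d$ nodes for all $r$, then a number of activation values polynomial in $K$ suffices (Theorem 4.3). For data closed under truncation and relabeling, polynomially many values are also necessary (Theorem 5.2).

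This changes the conclusion for typical data. Theorem 6.4 gives the optimal number of bits per neuron for recognizing all but a fraction $\varepsilon$ of the labeled binary trees with $n$ nodes, where $2^{-n}\le\varepsilon\le1/2$:

| grid | bits per neuron |
|---|---|
| $d=1$ | $\Theta(\log n)$ |
| $d=2$ | $\Theta\big(\log\log((\log n)/\varepsilon)\big)$ |
| $d\ge3$ | $\Theta\big(\log\log(2/\varepsilon)\big)$ |

Thus three-dimensional local maps of one fixed precision recognize 99% of the trees of any given size. In two dimensions, every fixed precision recognizes a fraction which tends to zero. If all subtrees must have their own winners too, the answer for half of the trees becomes $\Theta(\log\log n)$ for every $d\ge2$ (Theorem 6.5).

The closest geometric results concern embeddings. Trees of bounded degree have grid layouts of linear area if long edges are allowed [12, 16]. Graphs in which *all* balls have polynomial volume embed with short edges in grids of sufficiently high dimension [4, 11]. Neither result applies here. Our hypothesis restricts only the balls around the root. It admits arbitrarily large complete binary subtrees, so an embedding with bounded edge length and bounded load need not exist in any dimension. Long edges are not available either, because a signal moves only a bounded distance while the input advances by one level. We will instead let many copies of a path of the tree travel through the grid with exact timing.

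Several tools are borrowed. The recursive division into cubes follows the tradition of [12, 16], and separating scales by powers of two is familiar from hierarchical tilings [14]. Lemma 4.2 is standard permutation routing [3]. Lemma 5.1 refines the counting argument of [7]. Section 6 uses the decomposition of a random tree along a path [10, 13] and two tail bounds from [1]. Iterated logarithmic fluctuations of the volume of critical trees are known from [2].

We now define the model. Section 3 reduces recognition to a wiring problem, which is solved in Section 4. Section 5 gives the matching lower bound, and Section 6 treats random trees.

## 2 Local structure processing networks

Trees are finite and binary, with labels in $\{0,1\}$. We write $\xi$ for the empty tree and $a(t_1,t_2)$ for the tree with root label $a$ and possibly empty subtrees $t_1,t_2$. The *shape* of a tree is its set of nodes $\tau\subset\{1,2\}^*$. We use the following notation for both trees and shapes:

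- $|u|$ is the depth of a node $u$. The root $\emptyset$ has depth $0$.
- $u^{(j)}$ is the ancestor of $u$ at depth $|u|-j$.
- $|\tau|$ is the number of nodes, and the height $h(\tau)$ is the number of levels.
- $\tau_u$ is the subtree at $u$, and the *truncation* $\tau_{<r}$, $r\ge1$, consists of the nodes of depth less than $r$.

Logarithms have base 2. The letters $C,c$ denote positive constants which may change from line to line. These and all implied constants depend at most on $d$ and on the degree $k$ defined below.

A network in the framework of [7] has the following ingredients:

1. A set $\mathcal W$ containing the labels, with a similarity measure $d_{\mathcal W}$.
2. A set $\mathcal R$ of representations, with a similarity measure $d_{\mathcal R}$ and an element $r_\xi$.
3. A finite set $\mathcal N$ of neurons, with weights $(\mathcal L_0,\mathcal L_1,\mathcal L_2):\mathcal N\to\mathcal W\times\mathcal R^2$.
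4. A map $\mathit{rep}:\mathbb R^{\mathcal N}\to\mathcal R$.

For fixed $\alpha,\beta>0$, the activation of a neuron $x$ is
$$\tilde d(a(t_1,t_2),x)=\alpha\, d_{\mathcal W}(a,\mathcal L_0(x))+\beta\, d_{\mathcal R}(R_1,\mathcal L_1(x))+\beta\, d_{\mathcal R}(R_2,\mathcal L_2(x)),$$
where $R_i=r_\xi$ if $t_i=\xi$, and $R_i=\mathit{rep}(\tilde d(t_i,\cdot))$ otherwise. In a network *on a $d$-dimensional grid*, $\mathcal N$ is a box in $\mathbb Z^d$. We call the points of $\mathbb Z^d$ *sites* and use the $\ell_1$ distance.

**Definition 2.1** *A network is* local with degree $k$ *if $\tilde d(a(t_1,t_2),x)$ is a function of $x$, of $a$, of which $t_i$ are empty, and of the activations on the nonempty $t_i$ of the neurons within distance $k$ of $x$. It has* precision $D$*, or $\log D$* bits*, if all activations lie in $\{1,\dots,D\}$. It* recognizes *a set $\mathcal T$ of nonempty trees if there are distinct neurons $x(t)$, $t\in\mathcal T$, with $\tilde d(t,x(t))>\tilde d(t,y)$ for all $y\ne x(t)$.*

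This is the setting of [7, Theorem 7.4]. Our lower bounds hold for arbitrary local transition functions. Our constructions have the additive form above. Their similarity measures are dot products, their weights vanish outside the neighborhood, and $\mathit{rep}$ applies a separate table to each activation.

**Definition 2.2** *The $d$-dimensional* density *of a nonempty tree or shape is*
$$\kappa_d(\tau)=\max_{r\ge1}\frac{|\tau_{<r}|}{r^d}\ \ge 1 .$$

## 3 Detectors and wires

It is convenient to work with finite automata first. An *array with $q$ states* is a box of sites. Each site has state $0$ on $\xi$ and a state in $\{1,\dots,q\}$ on each nonempty tree. The *input* of a site $x$ on $a(s_1,s_2)$ consists of $a$ and the states on $s_1$ and $s_2$ of the sites of the box within distance 1 of $x$. The state of $x$ is a function $\delta_x$ of its input. The array is a *detector* for $t$ if there is a site $o$ whose input on $t$ differs from its input on every other tree.

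**Lemma 3.1** *Assume each tree of a finite set $\mathcal T$ has a detector with $q$ states. Then $\mathcal T$ is recognized by a network on a $d$-dimensional grid which is local with degree 1 and has precision $(4d+4)(q+1)^{4d+3}$. Any box containing disjoint translates of the detectors can serve as its set of neurons.*

**Proof.** Place the detectors disjointly, and regard each unused site as an array with one state. Let $o_t$ be the distinguished site for $t$. An input is a word of length at most $4d+3$ over $\{0,\dots,q\}$. Let $\mathrm{code}_x(s)<\Gamma:=(q+1)^{4d+3}$ be the value in base $q+1$ of the input of $x$ on $s$.

For $x=o_t$, let $\mu_x(s)$ be $4d+3$ minus the number of positions in which the inputs of $x$ on $s$ and on $t$ differ. For all other sites, let $\mu_x=0$. We prescribe
$$\tilde d(s,x)=1+\mathrm{code}_x(s)+\Gamma\mu_x(s).$$
On a tree $t\in\mathcal T$, only $x=o_t$ has $\mu_x=4d+3$. Hence $o_t$ is the strict winner.

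It remains to realize these activations. The activation of $x$ determines its input, and hence its state. Let $\mathit{rep}$ replace each activation by the unit vector in $\mathbb R^{q+1}$ which encodes this state. Let $r_\xi$ encode state $0$ at all sites, and encode labels by unit vectors too. The prescribed activation is a sum of terms, each of which depends on one position of the input. It is therefore a sum of three dot products as required, with $\alpha=\beta=1$. □

A tree $t$ with $n$ nodes has a detector with one site and $n+1$ states: the site records which subtree of $t$, if any, it has read. So $O(\log n)$ bits always suffice. To do better, we distribute the work over the grid.

A *route with at most $\gamma$ legs* is a sequence of sites $p_0,\dots,p_m$, $m\ge1$, with two properties. Consecutive sites have distance at most 1, and the sequence can be cut into at most $\gamma$ blocks which are strictly monotone in the lexicographic order. A straight axis-parallel segment costs one leg, and so does a repetition of a site. A *wire* along this route is a sequence of pairs
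$$(u,p_0),\ (u^{(1)},p_1),\ \dots,\ (u^{(m)},p_m),$$
where $u$ is a node of the given shape. Each step in the grid is thus also a step towards the root.

**Definition 3.2** *A* wiring *of a shape $\tau$ consists of a site $o$ and a finite sequence of finite sets of sites, called* regions*. Each region carries a family of wires whose routes lie in it. We require:*

1. *Every node other than the root is the first node of some wire.*
2. *The last pair of every wire equals $(\emptyset,o)$ or occurs in a wire of a later region.*

*The wiring has* thickness *at most $A$ if each site lies in at most $A$ regions. It has* load *at most $L$ if, in each region, at most $L$ wires visit any one site.*

Spending one bit per wire would cost about $L$ bits. The order of the regions reduces this to $O(\log L)$.

**Lemma 3.3** *Assume $\tau$ has a wiring with thickness at most $A$, load at most $L\ge1$, and at most $\gamma$ legs per route. Then every tree $t$ of shape $\tau$ has a detector with $(L+1)^{2\gamma A+1}$ states, on any box containing the wiring.*

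**Proof.** List the sites of the first region in increasing and then in decreasing lexicographic order, and do this $\gamma$ times. Continue in the same way with the other regions, and finally append $o$. Call the positions of this list *units*. Each site has at most $2\gamma A+1$ units.

Every route is a subsequence of the part of the list which belongs to its region. Fix such a subsequence for each wire. For every pair of the wire except the last, *assign* its node to the corresponding unit. Assign the root to the final unit. Then every node is assigned to some unit, and no unit receives more than $L$ nodes. Moreover:

$(*)$ If $u$ is assigned to a unit $g$ other than the final one, then $u^{(1)}$ is assigned to a later unit within distance 1 of $g$.

Indeed, consider the next pair of the wire. If it is not the last pair, the claim is clear. If it is the last pair, apply condition 2 repeatedly. The pair either equals $(\emptyset,o)$ or occurs in a wire of a later region at a position other than the last.

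We now define the *value* of each unit on all trees, by induction along the list. On $\xi$ it is $0$. The *view* of $g$ on $s=a(s_1,s_2)$ consists of $a$, of which $s_i$ are empty, and of the values on $s_1,s_2$ of all earlier units within distance 1. Number the distinct views of $g$ on the trees $t_u$, for $u$ assigned to $g$, with numbers from $1,\dots,L$. The value of $g$ on $s$ is the number of its view, or $L+1$ if the view has no number. The state of a site is the tuple of the values of its units. This defines an array.

Assume $o$ has the same input on $s$ and on $t$. We claim that whenever $u$ is assigned to $g$, the node $u$ belongs to $s$ and $g$ has the same view on $s_u$ and on $t_u$. This holds for the final unit. Going backwards along the list, let $g'$ be the unit given by $(*)$. Its views on $s_{u^{(1)}}$ and $t_{u^{(1)}}$ agree, so $g$ has the same value on $s_u$ and $t_u$. This value lies in $\{1,\dots,L\}$. Hence $s_u$ is nonempty and the two views of $g$ agree.

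Thus at every node of $t$, the trees $s$ and $t$ have the same label and the same empty children. It follows that $s=t$. □

## 4 Wiring a tree in the grid

Throughout this section $d\ge2$. We construct a wiring with bounded thickness, a bounded number of legs per route, and load $O(\kappa_d(\tau))$.

### Wiring a walk

A *cube of order $\ell$* is a set $z+\{0,\dots,2^\ell-1\}^d$ with $z\in2^\ell\mathbb Z^d$. Put
$$\ell'=\ell-\lfloor\sqrt\ell\rfloor,\qquad M_\ell=2^{d\lfloor\sqrt\ell\rfloor},\qquad P_\ell=2^{d+1}M_\ell,\qquad H_\ell=2d\,2^\ell .$$
A cube of order $\ell$ splits into $M_\ell$ cubes of order $\ell'$. Fix $\ell_0\ge4$, depending only on $d$, so large that

- $\sum_{\ell\ge\ell_0}2^{d+1}/M_\ell\le1/2$, and
- for all $\ell\ge\ell_0$, the interval $[0,2^{\ell'})$ contains at least $P_\ell+M_\ell$ odd multiples of $2^{\lfloor\ell/2\rfloor}$.

For $\ell\ge\ell_0$ we have $\lfloor\sqrt{\ell'}\rfloor\ge\lfloor\sqrt\ell\rfloor-1$ and $\ell'\le\ell-2$. Hence
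$$P_{\ell'}\ge2M_\ell,\qquad H_\ell\ge4H_{\ell'}.\tag{1}$$
Define $m_\ell=1$ for $\ell<\ell_0$, and $m_\ell=(M_\ell-2^{d+1})m_{\ell'}$ otherwise. The first condition on $\ell_0$ gives
$$m_\ell\ge\tfrac12\,2^{d(\ell-\ell_0)}.\tag{2}$$

Let $Q$ have order $\ell\ge\ell_0$, and let $\omega$ be one of the odd multiples above. The *track* of $Q$ with *offset* $\omega$ is
$$\{x\in Q:\ x_1\equiv\omega\ \text{ or }\ x_2\equiv\omega \pmod{2^{\ell'}}\}.$$

The *frame* $F(Q)$ is a sequence of regions which does not depend on the tree. If $Q$ has order $\ell<\ell_0$, it consists of $P_\ell+1$ copies of $Q$. Otherwise it is
$$I_1,\dots,I_{P_\ell},\ F(Q_1),\,O_1,\ F(Q_2),\,O_2,\ \dots,\ F(Q_{M_\ell}),\,O_{M_\ell}.$$
Here the $Q_i$ are the subcubes of order $\ell'$, and the $I_i$ and $O_i$ are tracks of $Q$ with distinct offsets. In both cases the first $P_\ell$ regions are called *input regions*. We need three properties.

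**(F1)** *Frames have bounded thickness.* If a coordinate of $x$ places $x$ on a track of a cube of order $\ell$, then this coordinate is an odd multiple of $2^{\lfloor\ell/2\rfloor}$. The orders of the nested cubes containing $x$ differ by at least 2. So the coordinate determines the cube, and its residue determines the track. Thus $x$ lies in at most two tracks, and in at most $P_{\ell_0}+1$ other regions.

**(F2)** *Each track of $Q$ meets each input region of each $F(Q_i)$.* Choose a site of $Q_i$ whose first coordinate places it on the track and whose second coordinate places it in the input region.

**(F3)** *For every integer $m\in[H_\ell,4H_\ell]$, any two sites of a track of $Q$ are joined within the track by a route with exactly $m$ steps and a bounded number of legs.* Each site of the track reaches the site with relative coordinates $(\omega,\dots,\omega)$ by $d$ straight segments within the track. This gives a connection with at most $H_\ell$ steps. Pad it by a bounded number of round trips along a full line of the track, and by one repetition if parity requires it. The same statement holds for a whole cube of order $\ell<\ell_0$, where we can pad by repetitions alone.

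A *walk* in $\tau$ is a nonempty sequence of nodes in which consecutive nodes are adjacent. Its nodes form a connected subtree, whose node of least depth is its *top*.

**Lemma 4.1** *Let $Q$ have order $\ell$, and let $J$ be a walk with at most $m_\ell$ terms whose top $v$ satisfies $|v|\ge3H_\ell$. Let $z\in Q$ have minimal first coordinate, and call the sequence*
$$\big(v^{(2H_\ell+i)},\,z+ie_1\big),\qquad 0\le i<2^\ell,$$
*the* collector*. For some of the input regions of $F(Q)$, let one* input pair *$(w,p)$ each be given, with $w$ on $J$ and $p$ in that region. Then there are wires, at most one in each region of $F(Q)$ and each with at most $C$ legs, such that:*

1. *Each input pair is the first pair of the wire in its region.*
2. *Each node of $J$ is the first node of a wire.*
3. *The last pair of each wire occurs in the collector or in a wire of a later region.*

**Proof.** Write $H=H_\ell$ and $M=M_\ell$. If $\ell<\ell_0$, then $J$ consists of $v$ alone. Lead each input pair to $z$ in $2H$ steps. Do the same for the pair $(v,z)$ in the last region.

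Now let $\ell\ge\ell_0$ and use induction. Call a node $w$ *deep* if $|w|\ge|v|+H$. If a deep node $w$ is a node of $J$ or an ancestor of one, then $w^{(H)}$ lies on $J$, because $J$ is connected.

*Cutting the walk.* Cut $J$ into at most $M-2^{d+1}$ walks with at most $m_{\ell'}$ terms each. Allot each input pair with a deep node $w$ to a piece which contains $w^{(H)}$. If a piece receives $b>M$ input pairs, replace it by $\lceil b/M\rceil$ copies which receive at most $M$ each. This creates at most $P_\ell/M=2^{d+1}$ further pieces, so there are at most $M$ in total.

Number the pieces $J_1,J_2,\dots$ such that their tops satisfy $|v_1|\ge|v_2|\ge\cdots$. The piece $J_i$ will be wired in $Q_i$. Choose its collector on a line whose second coordinate is congruent to the offset of $O_i$, so that it lies in $O_i$.

*Opening wires.* Each input pair opens a wire in its region. The collector of $J_i$ is the initial part of a wire in $O_i$. By (1), the last node of this collector is at most $3H_{\ell'}\le H$ levels above $v_i$. So each open wire currently ends with a node $w$ which is a node of $J$ or an ancestor of one, and $|w|\ge|v|-H$.

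*Completing wires.* Assume first that $w$ is not deep, and let $\omega$ be the offset of its track. The site $z+\omega e_1$ lies on this track. By (F3) we can reach it in exactly
$$|w|-|v|+2H+\omega\in[H,4H]$$
steps. The wire then ends with the collector pair $(v^{(2H+\omega)},z+\omega e_1)$.

If $w$ is deep, send the wire to a piece $J_j$ which contains $w^{(H)}$. For an input pair, take the piece allotted above. For the wire in $O_i$, take any such piece. In the latter case $|v_j|\le|w|-H<|v_i|$, so $j>i$. In both cases $F(Q_j)$ comes later than the region of the wire.

Each piece $J_j$ receives at most $2M\le P_{\ell'}$ wires. Give them distinct input regions of $F(Q_j)$. By (F2) and (F3), each wire can reach its input region in exactly $H$ further steps. Its last pair becomes an input pair for $J_j$.

Finally, apply the induction hypothesis to each $J_j$ in $Q_j$. The collector of $J_j$ belongs to the wire in $O_j$, which comes after $F(Q_j)$. All three properties follow. Each new route consists of at most one straight collector and one route from (F3), so the bound on the legs does not grow with $\ell$. □

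### Permuting rows

A *row* of a cube is a line of the cube parallel to $e_1$. Its *head* is its site with least first coordinate.

**Lemma 4.2** *In a cube of side $S$, let requests be given, each consisting of a start site and a target row. Assume that at most $L$ requests start in any row and at most $L$ have the same target. Then each start site can be joined to the head of its target row by at most $6d-8$ straight segments within the cube, such that each site lies on at most $6dL$ of these paths.*

**Proof.** We use König's theorem [9]: the edges of a bipartite multigraph of maximum degree $\Delta$ can be properly colored with $\Delta$ colors. It splits the requests into $L$ partial permutations of the rows. So it suffices to route one permutation of $\{0,\dots,S-1\}^{d-1}$ with at most $6d$ paths through each site.

Consider a permutation $(x,y)\mapsto(x',y')$ of a product $X\times Y$. The edges $yy'$ form an $|X|$-regular bipartite multigraph. Color them properly with colors $\chi\in X$. Then
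$$(x,y)\mapsto(\chi,y)\mapsto(\chi,y')\mapsto(x',y')$$
is a factorization into three permutations. By induction, our permutation is a product of $2d-3$ permutations, each of which changes only one coordinate.

First move each request to the head of its row. Suppose the next factor changes its coordinate $i$ from $b$ to $b'$. Move $b$ steps along the row, then move in direction $i$ to the new row, and then return to the head of that row. This gives $1+3(2d-3)=6d-8$ phases in total. In each phase the segments of different requests are disjoint. □

### Wiring the whole tree

**Theorem 4.3** *Let $d\ge2$. Let $\mathcal T$ be a finite nonempty set of nonempty trees with density $\kappa_d$ at most $K$ and height at most $h$. Then $\mathcal T$ is recognized by a network on a $d$-dimensional grid which is local with degree 1, has precision at most $(2K)^C$, and has at most $C|\mathcal T|h^d$ neurons. The constant $C$ depends only on $d$.*

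**Proof.** Let $\tau$ be the shape of a tree in $\mathcal T$. By Lemmas 3.1 and 3.3, it suffices to wire $\tau$ in a box of side $O(h)$ with bounded thickness, a bounded number of legs per route, and load $O(K)$.

Put $B_j=2^je_1+\{0,\dots,2^j-1\}^d$. These cubes are disjoint, and $B_0$ is a single site, which we take as $o$. For $j\ge1$, let
$$E_j=\{x\in B_{j-1}:x_1=2^j-1\}.$$
This set contains one site from each row of $B_{j-1}$. Each of its sites is adjacent to the head of a row of $B_j$.

We work in stages $j=j^*,j^*-1,\dots,1$, where $j^*\ge1$ is minimal with $48d\,2^{j^*}\ge h$. In stage $j$ we write $S=2^j$ and $R=6dS$. The stage treats the nodes with depth in $[4R,8R)$. It also receives from the previous stage a multiset $X_j$ of pairs with depth $2R$. These are spread as evenly as possible over $E_{j+1}$, and they satisfy
$$|X_j|\le C_1KS^{d-1}\tag{3}$$
for a constant $C_1$ chosen below. We start with $X_{j^*}$ empty.

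We will use the following count twice. For $r\le3R$, the number of nodes at depth $r$ which have a descendant at depth $r+R$ is at most
$$|\tau_{<4R}|/R=O(KS^{d-1}),\tag{4}$$
because such nodes start disjoint paths with $R$ nodes in $\tau_{<4R}$.

*New nodes.* Take each node at depth $3R$ which has a descendant at depth $4R$. Traverse the part of its subtree with depth less than $8R$ by a depth-first walk. Together these walks have at most $2K(8R)^d$ terms, and they visit all nodes with depth in $[4R,8R)$.

Let $\ell=\lceil j/d\rceil$, and cut the walks into pieces with at most $m_\ell$ terms. By (2) we have $m_\ell\ge cS$. Together with (4), this shows that $O(KS^{d-1})$ pieces suffice. Their tops have depth at least $3R$, and $3H_\ell\le R$.

The cube $B_j$ splits into $2^{d(j-\ell)}\ge2^{-d}S^{d-1}$ cubes $Q$ of order $\ell$. Distribute the pieces evenly, so that each $Q$ gets $O(K)$ of them. A line of $2^{j-\ell}$ such cubes in direction $e_1$ is crossed by $2^{(d-1)\ell}\ge2^{j-\ell}$ rows. We can therefore give each $Q$ its own row of $B_j$ passing through it.

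Apply Lemma 4.1 separately to each piece, without input pairs and with the collector on the row of its cube. Append all frames $F(Q)$, once each, to the sequence of regions. Each of their regions carries $O(K)$ wires. Then append the region $Z_j=B_j\cup E_j$.

*Transport.* Each collector is the initial part of a wire in $Z_j$, and each pair of $X_j$ opens a further wire in $Z_j$. The open ends have depth in $[2R,8R)$, and each row of $B_j$ contains $O(K)$ of them.

Sort these wires by the ancestor at depth $R$ of their open end. By (4) there are $O(KS^{d-1})$ classes. Split each class into as few groups of size at most $2^d$ as possible. The number of groups is at most
$$2^{-d}|X_j|+C_2KS^{d-1},$$
where $C_2$ does not depend on $C_1$. With $C_1=2^dC_2$, this is at most $C_1K(S/2)^{d-1}$.

Distribute the groups evenly over the sites of $E_j$. For each group, put its common ancestor and its site as a pair into $X_{j-1}$. This maintains (3).

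Each site of $E_j$ is now the target of $O(K)$ wires. Lemma 4.2 and one further step lead all wires to their targets in at most $R$ steps, with load $O(K)$. A wire whose open end is the node $w$ must take exactly $|w|-R\in[R,7R)$ steps. Pad its route by a bounded number of round trips along its target row and at most one repetition. The load stays $O(K)$, and the wire ends with the pair of its group.

*The top of the tree.* Finally, append the region $\{o\}$. For each node $u$ with $0<|u|<48d$, it carries a wire which starts with $(u,o)$ and stays at $o$ until it reaches the root. The pairs of $X_0$ have depth $12d$ and site $o$, so they occur in these wires.

Both conditions of Definition 3.2 now hold. Each site lies in the cube of at most one frame, in at most two regions $Z_j$, and possibly in the last region. By (F1) the thickness is bounded. □

## 5 The volume law

For the converse we extend the counting argument of [7] in two ways. It must apply to a subtree below the root, and to networks which recognize only a part of the labelings.

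**Lemma 5.1** *For all $d,k\ge1$ there is a constant $C_0$ with the following property. Let a network on a $d$-dimensional grid be local with degree $k$ and have precision $D\ge2$. Assume it recognizes a set which contains a fraction $p>0$ of the labelings of a shape $\tau$. Then for every node $u$ of $\tau$,*
$$|\tau_u|\le D^{C_0}\big(|u|+h(\tau_u)\big)^d+\log(1/p).$$

**Proof.** Fill the rest of $\mathbb Z^d$ with constant neurons, which the original neurons ignore and which do not compete. In relative coordinates, each transition function is one of at most $D^{2(D^b+1)^2}$ tables, where $b=(2k+1)^d$.

Put $r=|u|+h(\tau_u)$. Fix the labels outside $\tau_u$ such that at least $p\,2^{|\tau_u|}$ completions $t$ belong to the recognized set. The *signature* of such a tree $t$ with winner $x$ consists of the following data, in coordinates relative to $x$:

1. the tables of all sites within distance $kr$ of $x$,
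2. the activations on $t_u$ of all sites within distance $k|u|$ of $x$,
3. the number $\tilde d(t,x)$.

The logarithm of the number of signatures is at most $D^{C_0}r^d$ for a suitable $C_0$. It remains to show that signatures are distinct.

Assume $t\ne t'$ have winners $x\neq x'$ and the same signature. The activation of a site on a tree of shape $\tau_u$ is determined by that tree and the tables within distance $kh(\tau_u)$. For $y$ within distance $k|u|$ of $x$, items 1 and 2 therefore give
$$\tilde d(t'_u,y)=\tilde d(t'_u,y+x'-x)=\tilde d(t_u,y).$$
The trees $t$ and $t'$ agree outside $\tau_u$. By induction on $j$, the activations on their subtrees at $u^{(j)}$ agree within distance $k(|u|-j)$ of $x$. For $j=|u|$, and with item 3, we obtain
$$\tilde d(t',x)=\tilde d(t,x)=\tilde d(t',x').$$
This contradicts the fact that $x'$ is the strict winner for $t'$. □

Call a set of nonempty trees *closed* if, with each tree, it contains all truncations and all other trees of the same shape.

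**Theorem 5.2** *Fix $d\ge2$ and $k\ge1$. Let $\mathcal T$ be a finite nonempty closed set, and let $K=\max_{t\in\mathcal T}\kappa_d(t)$. The least number of bits with which a network on a $d$-dimensional grid, local with degree $k$, can recognize $\mathcal T$ is*
$$\Theta(\log 2K).$$
*In particular, all finite subsets of an infinite closed set can be recognized with one fixed precision if and only if its trees satisfy $|t|=O(h(t)^d)$.*

**Proof.** The upper bound is Theorem 4.3. Since $\mathcal T$ is closed under truncation, it contains a tree $t$ with $|t|=Kh(t)^d$. All labelings of its shape are recognized, so $D\ge2$. Lemma 5.1, with $p=1$ and $u$ the root, gives $K\le D^{C_0}$. For the last statement, apply this to the trees of height at most $h$, for every $h$. □

For the set of all trees of height at most $h$ we obtain $\Theta(h)$ bits, which is a sharp form of [7, Theorem 7.4].

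The theorem also shows that each further dimension adds power. For each $r$, take a path of length $r$ followed by a complete binary tree with about $r^{d+1}$ nodes. The closure of these trees has bounded $\kappa_{d+1}$ and unbounded $\kappa_d$. Nearest neighbor connections in dimension $d+1$ recognize its finite subsets with fixed precision, and no fixed range in dimension $d$ does.

## 6 Typical trees

Let $T_n$ be uniformly distributed on the labeled trees with $n$ nodes. There are $2^n\mathrm{Cat}_n$ such trees, where $\mathrm{Cat}_n$ is the Catalan number. Note that $\mathrm{Cat}_{n+1}<4\,\mathrm{Cat}_n$.

We compare $T_n$ with a branching process. Start with one *slot*. A slot stays empty with probability $1/2$. Otherwise it receives a node with a uniform label and two new slots. The resulting law is $\nu(t)=\frac12 8^{-|t|}$, and conditioning it on $|t|=n$ gives $T_n$.

By the ballot formula, $y\ge1$ independent trees of law $\nu$ have $m$ nodes in total with probability
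$$\frac{y}{2m+y}\binom{2m+y}{m}2^{-2m-y}\le y\,(2m+y)^{-3/2}.\tag{5}$$
For $y=1$, Stirling's formula gives $\nu(|t|=m)=\Theta(m^{-3/2})$ and $\nu(|t|\ge m)=\Theta(m^{-1/2})$ for $m\ge1$.

Apart from labels and the distinction of left and right, $T_n$ is a conditioned Galton–Watson tree with offspring law $\mathrm{Bin}(2,1/2)$. Theorems 1.1 and 1.2 of Addario-Berry, Devroye, and Janson [1] therefore give, for all $n\ge1$ and $r\ge0$,
$$\Pr(\text{some level of }T_n\text{ has at least }r\text{ nodes})\le Ce^{-cr^2/n},\qquad \Pr(h(T_n)>r)\le Ce^{-cr^2/n}.\tag{6}$$

### Volume near the root

**Lemma 6.1** *For all integers $n,r\ge1$ and all $K\ge1$, we have $\Pr(|(T_n)_{<r}|>Kr^2)\le Ce^{-cK}$. Consequently,*
$$\Pr(\kappa_2(T_n)>K)\le C\log(2n)\,e^{-cK},\qquad \Pr(\kappa_d(T_n)>K)\le Ce^{-cK}\quad(d\ge3).$$

**Proof.** Write $V=|t_{<r}|$. We may assume $n>Kr^2$. If $V>n/2$, then some level has more than $n/(2r)$ nodes. By (6), this has probability at most $Ce^{-cK}$ for $T_n$.

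Let $Y$ be the number of slots at depth $r$. It is determined by $t_{<r}$. Under $\nu$, these slots carry independent trees. By (5), a truncation with $V\le n/2$ is at most $CY$ times as likely for $T_n$ as under $\nu$. Hence
$$\Pr(Kr^2<V\le n/2)\le C\,\mathbb E_\nu\big[Y\,1_{V>Kr^2}\big]\le C\sqrt{\mathbb E_\nu Y^2\cdot\nu(V>Kr^2)}.\tag{7}$$
The slots form a branching process with offspring mean 1 and variance 1. So $\mathbb E_\nu Y^2=1+r$.

Put $\zeta=1+1/(4r^2)$ and $g_j=\mathbb E_\nu\,\zeta^{|t_{<j}|}-1$, with $g_0=0$. Splitting at the root gives
$$g_{j+1}=\frac{\zeta(1+g_j)^2-1}{2}=g_j+\frac{g_j^2}{2}+\frac{(1+g_j)^2}{8r^2}.$$
By induction, $g_j\le j/r^2$ for $j\le r$. Since $\zeta^{r^2}\ge5/4$, Markov's inequality for $\zeta^V-1$ yields
$$\nu(V>Kr^2)\le\frac{1}{r\,((5/4)^K-1)}.$$
With (7), this proves the first claim.

If $\kappa_d(T_n)>K$, then $|(T_n)_{<2^j}|>K2^{(j-1)d}$ for some $0\le j\le\log(2n)$. By the first claim, this has probability at most $C\exp(-cK2^{j(d-2)})$ for each $j$. Summing over $j$ gives the other two bounds. □

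### Dense subtrees

Consider a path from the root to a node at depth $\ell$. For $1\le r\le\ell$, its $r$th *side tree* is the possibly empty subtree in the sibling slot of its node at depth $r$.

**Lemma 6.2** *Let $\ell=\lfloor n^{1/4}\rfloor$, and let $\mathcal A$ be any set of sequences of $\ell$ trees. The probability that $T_n$ has a path to depth $\ell$ whose sequence of side trees lies in $\mathcal A$ is at least $\nu^{\otimes\ell}(\mathcal A)-Cn^{-1/12}$.*

**Proof.** We may assume that $n$ is large. Discard the sequences in which some tree has more than $n^{2/3}$ nodes. They have measure at most $C\ell n^{-1/3}$. Each remaining sequence $(s_1,\dots,s_\ell)$ satisfies $N:=\ell+\sum_r|s_r|<n/2$.

There are $4^\ell$ choices of directions and labels for the first $\ell$ nodes of the path. For each choice, $T_n$ has this path and these side trees with probability
$$2^{-N}\,\mathrm{Cat}_{n-N}/\mathrm{Cat}_n\ge8^{-N}=4^{-\ell}\prod_r\nu(s_r).$$
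All these events are disjoint, since the path leads to the only node at depth $\ell$ whose subtree has more than $n/2$ nodes. Summing proves the claim. □

**Lemma 6.3** *There are constants $\theta,c,r_0>0$ such that, for all integers $r\ge r_0$ and $1\le b\le r$,*
$$\nu\big(|s|\ge\theta br^2\ \text{ and }\ h(s)\le2r\big)\ge\frac1r\Big(\frac cb\Big)^b.$$

**Proof.** Put $m=\lceil\theta r^2\rceil$ and
$$\mathcal E=\{s:\ m\le|s|<2m,\ h(s)\le r\},\qquad \mathcal F=\{s:\ |s|<m,\ h(s)\le r\}.$$
By (6), we can fix $\theta$ small and $r_0$ large such that $\Pr(h(T_j)>r)\le1/2$ for all $j<2m$. Then $\nu(\mathcal E)\ge c/r$. Moreover,
$$1-\nu(\mathcal F)\le\nu(|s|\ge m)+\sum_{1\le j<m}Cj^{-3/2}e^{-cr^2/j}\le C/r,$$
because each summand is $O(r^{-3})$. After enlarging $r_0$, we have $\nu(\mathcal F)^r\ge c$.

Consider the pairs $(s,u)$ with $|u|=r$ and $s_u\in\mathcal E$ such that $b-1$ side trees of the path to $u$ lie in $\mathcal E$ and the others lie in $\mathcal F$. Each proper ancestor of $u$ contributes a factor $1/4$ to $\nu(s)$ and allows four choices of label and direction. So the sum of $\nu(s)$ over these pairs is
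$$\binom r{b-1}\nu(\mathcal E)^b\,\nu(\mathcal F)^{r-b+1}\ge c\Big(\frac rb\Big)^{b-1}\Big(\frac cr\Big)^b.$$
Each such $s$ has at least $bm$ nodes and height at most $2r$.

A tree $s$ occurs in at most $b$ pairs. Indeed, fix one pair. Any other admissible node lies in one of its $b-1$ side trees from $\mathcal E$, and a tree from $\mathcal E$ cannot contain two disjoint subtrees with at least $m$ nodes each. Dividing the sum by $b$ gives the claim. □

### The critical dimension

Fix $d,k\ge1$. Let $B(n,\varepsilon)$ be the least number of bits with which a network on a $d$-dimensional grid, local with degree $k$, recognizes a set containing at least a fraction $1-\varepsilon$ of the trees with $n$ nodes.

**Theorem 6.4** *Uniformly for $n\ge4$ and $2^{-n}\le\varepsilon\le1/2$,*
$$B(n,\varepsilon)=\begin{cases}\Theta(\log n)&\text{if }d=1,\\[2pt] \Theta\big(\log\log((\log n)/\varepsilon)\big)&\text{if }d=2,\\[2pt] \Theta\big(\log\log(2/\varepsilon)\big)&\text{if }d\ge3.\end{cases}$$
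*Moreover, there is $c>0$ such that the largest recognizable fraction tends to $0$ as $n\to\infty$ if the number of bits is at most $c\log n$ for $d=1$, or at most $c\log\log\log n$ for $d=2$.*

**Proof.** Put $\lambda=\log(1/\varepsilon)\in[1,n]$. The expressions for $d=2$ and $d\ge3$ are $\log(\lambda+\log\log n)$ and $\log(\lambda+1)$.

*Upper bounds.* For $d=1$, use the detectors with one site described after Lemma 3.1. For $d\ge2$, Lemma 6.1 shows that all but a fraction $\varepsilon$ of the trees have density at most $K$, where $K=C(\lambda+\log\log n)$ for $d=2$ and $K=C\lambda$ for $d\ge3$. Apply Theorem 4.3 to these trees.

*Lower bound in terms of $\varepsilon$.* At least two trees are recognized, so $D\ge2$. We may therefore assume that $\lambda$ is large. Choose $h$ with $\lambda/8<2^h\le\lambda/4$. The left subtree of the root of $T_n$ is complete of height $h$ with probability
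$$\mathrm{Cat}_{n-2^h}/\mathrm{Cat}_n\ge4^{-2^h}\ge2^{-\lambda/2}>2\varepsilon .$$
Hence, for some shape with this left subtree, at least half of the labelings are recognized. Lemma 5.1 gives $2^h-2\le D^{C_0}(h+1)^d$. So $\log D\ge c\log(\lambda+1)$.

The remaining lower bounds follow from the last sentence of the theorem, which we now prove.

*Dimension one.* By (6), we have $h(T_n)\le n^{2/3}$ with probability tending to 1. Assume $D^{C_0}\le n^{1/3}/2$. For each shape of such height, Lemma 5.1 at the root shows that at most a fraction $2^{-n/2}$ of the labelings is recognized.

*Dimension two.* Let $b=\lfloor\sqrt{\log\log n}\rfloor$ and $\ell=\lfloor n^{1/4}\rfloor$. Take independent trees $s_1,\dots,s_\ell$ of law $\nu$. Call an index $r\in[\sqrt\ell,\ell]$ *dense* if $|s_r|\ge\theta br^2$ and $h(s_r)\le2r$. For large $n$, Lemma 6.3 bounds the probability that no index is dense by
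$$\exp\Big(-\Big(\frac cb\Big)^b\sum_{\sqrt\ell\le r\le\ell}\frac1r\Big).$$
This tends to 0, because the sum has order $\log n$ and $(b/c)^b=(\log n)^{o(1)}$.

By Lemma 6.2, with probability tending to 1 the shape $\tau$ of $T_n$ has a node $u$ at some depth $r\ge1$ with
$$|\tau_u|\ge\theta br^2,\qquad |u|+h(\tau_u)\le3r .$$
If $\log D\le c\log\log\log n$ with $c$ small enough, then $D^{C_0}\le\theta b/18$ for large $n$. By Lemma 5.1, at most a fraction $2^{-\theta br^2/2}\le2^{-\theta b/2}$ of the labelings of each such shape is recognized. This fraction tends to 0. □

Training sets for recursive maps are often taken to contain all subtrees of their members [7]. Giving each of these its own winner is a stronger demand, because a large typical tree contains small atypical ones.

**Theorem 6.5** *Fix $d\ge2$ and $k\ge1$. Consider networks on a $d$-dimensional grid, local with degree $k$, which recognize a set that contains at least half of the trees with $n$ nodes together with all their nonempty subtrees. As $n\to\infty$, the least number of bits of such a network is $\Theta(\log\log n)$.*

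**Proof.** Given its size, the subtree at the $i$th node of $T_n$ in preorder is uniformly distributed. By Lemma 6.1, the probability that some subtree has $\kappa_2>K$ is at most $Cn\log(2n)e^{-cK}$. This is less than $1/2$ for some $K=O(\log n)$. Since $\kappa_d\le\kappa_2$, Theorem 4.3 gives the upper bound.

For the lower bound, let $h$ be maximal with $m:=2^h-1\le(\log n)/24$. Each labeled complete tree $s$ of height $h$ has $\nu(s)\ge n^{-1/8}/2$. By Lemma 6.2, it is a subtree of $T_n$ with probability at least
$$1-\exp\big(-\lfloor n^{1/4}\rfloor n^{-1/8}/2\big)-Cn^{-1/12}.$$
For large $n$ this exceeds $1/2$, so every such $s$ belongs to the recognized set. Lemma 5.1 gives $D^{C_0}\ge m/h^d$, and hence $\log D\ge c\log\log n$. □

## 7 Discussion

We have determined, up to a constant factor, the number of bits which local recursive maps on grids of dimension at least two need for any data set closed under truncation and relabeling. It depends on a single quantity: the volume of the trees near their roots compared with the volume of balls in the grid. The finer branching structure and the range of the connections affect only the constant.

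At fixed precision, local connections in a grid are therefore insufficient for complete trees, but in three dimensions they suffice for most trees of any given size. There the exceptional fraction decreases doubly exponentially in the number of bits. The customary two-dimensional lattice fails only narrowly. A typical tree has quadratic volume at most scales, but among its logarithmically many scales there is one with an unusually dense subtree.

These are results on capacity. The weights and the tables in $\mathit{rep}$ are computed from the data, and the constants in our construction are large. By the definition of recognition, the networks also have at least as many neurons as there are trees. The following questions remain open:

- Does Theorem 4.3 hold for $d=1$? Our tracks need two coordinates.
- Which quantity governs the precision for all labelings of a single shape, without its truncations? Theorem 4.3 and Lemma 5.1 give bounds which need not agree in this case.
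- Does the same law hold on all Cayley graphs of superlinear polynomial growth?
- Can a local learning rule produce networks with the optimal order of precision?
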